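# Control of Periodic Systems: How the Floquet Multipliers of the Compensator Set the Cost of Inexact Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear periodic systems, consensus-on-measurement distributed filtering (CMDF) approaches the centralized Kalman filter exponentially in the number $L$ of fusion steps. This paper asks what remains of that bridge when several stations use their fused data, and no other measurements, to control the plant. Let $\delta$ be the size of the fusion error. The least possible excess over the centralized linear quadratic Gaussian (LQG) cost, taken over all causal strategies, is shown to be governed by the Floquet multipliers of the centralized compensator. It is $O(\delta^2)$ if the compensator is stable. It has order exactly $\delta^{1+1/(2m)}$ if the spectral radius is one and the largest Jordan block on the unit circle has size $m$. It has order $\delta^{2/3}$, up to logarithms, if a multiplier lies outside the circle. In the last case, letting the stations synchronize at a small average frequency $f$ changes the order to $\min\{\delta^{2/3},\delta^2/f^2\}$, again up to logarithms, while linear strategies without synchronization attain only $1/\log(1/\delta)$. The upper bounds need only the standard LQG hypotheses. The lower bounds also require two stations whose inputs each reveal every nondecaying mode of the compensator, and whose fusion errors differ by order $\delta$ in every direction.

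## I. Introduction

Periodic models describe rotating machines, orbital motion and sensors that follow a schedule. Such plants are often observed in order to be controlled, and in a large installation the actuators are as dispersed as the sensors. The communication needed by a distributed filter should then be judged by the cost of the resulting feedback loop.

The observation problem is well understood. Bittanti *et al.* [1] described the centralized filter through the symmetric periodic positive semidefinite (SPPS) solution of a Riccati equation. Olfati-Saber [2] introduced consensus on measurements. Qian *et al.* proved that its error covariance approaches the centralized one exponentially in $L$, first for time-invariant systems [3] and then for periodic systems [4]. A variant with a corrected noise covariance is analyzed in [5].

However, these results assume that every node can predict the state. This fails once the inputs of the other stations are unknown. The natural remedy is to run a copy of the centralized compensator at each station. Smith and Hadaegh [6] observed that the disagreement between such copies follows the compensator's own dynamics, which may be unstable although the closed loop is stable. For some plants every time-invariant stabilizing compensator is unstable [7]. Stable periodic compensators circumvent that obstruction [8] and can be almost optimal [9].

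These works do not determine the best performance attainable with inexact fusion. That question has a nonclassical information pattern, so nonlinear strategies and signaling through the plant must be considered [10], [11]. Park and Sahai [12] approximately solved the infinite-horizon problem with two controllers and a scalar plant, but a scalar plant always has a stable LQG compensator. Continuity of team costs in the information structure is known for bounded costs under convergence in total variation [13]. Neither hypothesis holds here.

The main contributions are as follows. The lower bounds are proved under the two nondegeneracy assumptions of Section III-A.

1. For a compensator with a multiplier outside the unit circle, the optimal gap is $\delta^{2/3}$ up to logarithms. With synchronization at a frequency $f$ below an inverse power of $\log(1/\delta)$, it is $\min\{\delta^{2/3},\delta^2/f^2\}$ up to logarithms (**Theorems 2, 3**). The lower bound covers all measurable strategies, with unlimited memory and shared randomness.
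2. The remaining spectra are classified. The gap is $O(\delta^2)$ for a stable compensator and has order $\delta^{1+1/(2m)}$ on the stability boundary. Linear strategies attain both bounds (**Theorems 1, 4**).
3. With a multiplier outside the circle, linear strategies lose the exponential convergence in $L$. Their best gap has order $1/\log(1/\delta)$, and it does not vanish if their period is fixed (**Theorem 5, Corollary 1**).

Section II formulates the problem. Section III constructs controllers, and Section IV establishes the orders of the gap. Section V gives an example and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $\ell^2$ norm of a sequence or an induced norm. The spectral radius is $\rho(\cdot)$. A periodic matrix sequence is stable if its monodromy matrix is Schur stable. The constants $M,c>0$ and $\lambda\in(0,1)$ may change from line to line. They depend only on the plant, the cost and the constant $c_0$ of Assumption 2. The relation $X\asymp Y$ means $cY\le X\le MY$. Throughout, $\delta>0$ is sufficiently small and $\Lambda=\log(1/\delta)$.

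## II. Preliminaries and Problem Formulation

### A. System Model

A network of $N$ nodes contains a set $\mathcal A$ of actuated nodes, called stations. The plant is

$$
x_{k+1}=A_kx_k+\sum_{i\in\mathcal A}B_{i,k}u_{i,k}+\omega_k,\qquad y_{j,k}=C_{j,k}x_k+v_{j,k},\quad j=1,\dots,N,
$$

with $x_k\in\mathbb R^n$. The noises are independent, white and Gaussian, with covariances $Q_k>0$ and $R_{j,k}>0$. Symbols without a node index denote the aggregated quantities. The cost is

$$
J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[x_k^TW_kx_k+u_k^TU_ku_k\big],\qquad W_k,U_k>0 .
$$

All matrices are $\mathcal T$-periodic, $(A_.,B_.)$ is stabilizable and $(A_.,C_.)$ is detectable. The filtering and control Riccati equations therefore have stabilizing SPPS solutions [1]. The initial state is centered Gaussian, independent of the noises, with the SPPS prediction covariance.

### B. Revisit Consensus on Measurements

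Let $\mathcal L$ be a primitive doubly stochastic weight matrix, and let $l_{ij}^{(L)}$ be the entries of $\mathcal L^L$. The fusion stage of CMDF [4] delivers to station $i$ the vector

$$
I_{i,k}^{(L)}=N\sum_j l_{ij}^{(L)}C_{j,k}^TR_{j,k}^{-1}y_{j,k}.
$$

Factor $R_k^{-1/2}C_k=O_kH_k$, where $H_k$ has full row rank and $[O_k,O_k^\perp]$ is orthogonal. Put

$$
z_k=O_k^TR_k^{-1/2}y_k,\qquad \eta_k=(O_k^\perp)^TR_k^{-1/2}y_k .
$$

Then $z_k$ equals $H_kx_k$ plus standard Gaussian noise. The residual $\eta_k$ is standard Gaussian and independent of that noise, so $z_k$ is a sufficient statistic.

**Lemma 1.** *Let all $l_{ij}^{(L)}$ be positive, and put $\Theta_i=\mathrm{diag}_j(Nl_{ij}^{(L)}I)$. Knowing $I_{i,k}^{(L)}$ is equivalent to knowing*

$$
z_{i,k}=z_k+D_{i,k}\eta_k, \tag{1}
$$

*where $D_{i,k}=(O_k^T\Theta_iO_k)^{-1}O_k^T(\Theta_i-I)O_k^\perp$.*

*Proof:* One has $I_{i,k}^{(L)}=H_k^TO_k^T\Theta_i(O_kz_k+O_k^\perp\eta_k)=H_k^T(O_k^T\Theta_iO_k)z_{i,k}$. The matrix multiplying $z_{i,k}$ is injective. ∎

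Define the fusion error $\delta=\max_{i,k}\|D_{i,k}\|$. It tends to zero exponentially in $L$. Only the form (1), with periodic $D_{i,k}$, is used below. The results therefore also cover a broadcast of $z_k$ over links with small independent Gaussian noises.

### C. Problem Formulation

Let $K_k$ be the centralized Kalman gain and $F_k$ the optimal state feedback, with block rows $F_{i,k}$. Define

$$
\bar A_k=A_k+B_kF_k,\qquad \tilde A_k=(I-K_{k+1}H_{k+1})A_k,\qquad E_k=(I-K_{k+1}H_{k+1})B_k,
$$

$$
\Gamma_k=\tilde A_k+E_kF_k=(I-K_{k+1}H_{k+1})\bar A_k .
$$

The sequences $\bar A_.$ and $\tilde A_.$ are stable. The compensator dynamics $\Gamma_.$ need not be. Its *multipliers* are the eigenvalues of $\Phi=\Gamma_{\mathcal T-1}\cdots\Gamma_0$.

For arbitrary causal inputs, let $\hat x_k$ be the centralized filtered estimate, $\nu_k$ the innovation, and $e_k=u_k-F_k\hat x_k$. With $\hat x_{-1}=0$ and $e_{-1}=0$,

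$$
\hat x_{k+1}=\bar A_k\hat x_k+B_ke_k+K_{k+1}\nu_{k+1}, \tag{2}
$$

$$
\hat x_{k+1}=\Gamma_k\hat x_k+E_ke_k+K_{k+1}z_{k+1}, \tag{3}
$$

$$
\nu_{k+1}=z_{k+1}-H_{k+1}(\bar A_k\hat x_k+B_ke_k). \tag{4}
$$

The innovations do not depend on the inputs. They are independent Gaussian vectors with covariances $V_k\ge I$, and they are independent of $\eta$. The centralized optimum $J^*$ is attained by $e\equiv0$.

A *strategy* is specified as follows.

- Station $i$ chooses $u_{i,k}$ as a measurable function of $z_{i,0},\dots,z_{i,k}$, of a shared random seed independent of the plant, and of what it learned at earlier meetings.
- After the inputs of step $k$ are applied, any station may use the same information to call a *meeting*. All stations then learn $(z_l,\eta_l)_{l\le k}$.

Stations have no other access to each other's inputs, to raw measurements or to intermediate consensus iterates. The meeting frequency is $\limsup_T T^{-1}\sum_{k<T}\mathbb P(\text{meeting at }k)$.

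A strategy is *linear* if it never meets and $u_{i,k}=\sum_{l\le k}G_{i,k,l}z_{i,l}$ with deterministic matrices. It has period $\mathcal R$, a multiple of $\mathcal T$, if $G_{i,k+\mathcal R,l+\mathcal R}=G_{i,k,l}$.

The problem is to find the order of $\inf(J-J^*)$ over three classes:

1. strategies that never meet, giving $\mathrm{gap}$;
2. strategies with meeting frequency at most $f$, giving $\mathrm{gap}_f$;
3. linear strategies, giving $\mathrm{gap}_{\rm lin}$.

Clearly $\mathrm{gap}_f\le\mathrm{gap}\le\mathrm{gap}_{\rm lin}$.

### D. Useful Lemmas

**Lemma 2.** *Every strategy satisfies*

$$
c\liminf_T\frac1T\sum_{k<T}\mathbb E|e_k|^2\le J-J^*\le M\limsup_T\frac1T\sum_{k<T}\mathbb E|e_k|^2 .
$$

*Suppose that $J-J^*\le g$ with $0<g\le1$, and that the meeting frequency is at most $f$. For every integer $\tau\ge1$, each residue class modulo $\mathcal T$ contains an $s$ with*

$$
\sum_{k=s}^{s+\tau}\mathbb E|e_k|^2\le M\tau g,\qquad \sum_{k=s}^{s+\tau}\mathbb P(\text{meeting at }k)\le M\tau(f+g),\qquad \mathbb E|\hat x_s|^2\le M .
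$$

The proof is in Appendix A.

**Lemma 3.** *Suppose that $u_k=F_k\chi_k+\mu_k$ and $\chi_{k+1}=\Gamma_k\chi_k+K_{k+1}z_{k+1}+r_{k+1}$. Then $d=\chi-\hat x$ satisfies*

$$
d_{k+1}=\tilde A_kd_k-E_k\mu_k+r_{k+1},\qquad e_k=F_kd_k+\mu_k. \tag{5}
$$

*Equations (2) and (5) form an exponentially stable system with inputs $\nu,\mu,r$.*

*Proof:* Subtract (3) from the recursion for $\chi$. The resulting system is triangular, with diagonal blocks $\bar A_.$ and $\tilde A_.$. ∎

**Lemma 4.** *Let $\rho(\Phi)>1$. There is $\beta>1$ such that every solution of $d_{k+1}=\Gamma_kd_k+r_k$ on $[s,t]$ satisfies*

$$
|d_k|\le M\Big[(1+k-s)^n|d_s|+\sum_{s\le l<k}(k-l)^n|r_l|+\sum_{k\le l<t}\beta^{k-l}|r_l|+\beta^{k-t}|d_t|\Big]. \tag{6}
$$

*There are also a phase $k_0$ and a unit vector $p$ such that, if $s\equiv k_0\pmod{\mathcal T}$ and $d_s=\Delta K_sp$ with $\Delta>0$, then*

$$
\Delta\le M\Big[\sum_{s\le l<t}\beta^{s-l}|r_l|+\beta^{s-t}|d_t|\Big]. \tag{7}
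$$

The proof is in Appendix B.

## III. Convergence Analysis

### A. Basic Assumptions

The following assumptions concern two stations, labeled 1 and 2. They are used only for the negative results.

**Assumption 1.** The pairs $(\Gamma_.,F_{1,.})$ and $(\Gamma_.,F_{2,.})$ are detectable.

**Assumption 2.** For a fixed $c_0>0$ and all $k$, $(D_{1,k}-D_{2,k})(D_{1,k}-D_{2,k})^T\ge c_0^2\delta^2I$.

*Remark 1.* Assumption 1 says that both stations act on every nondecaying mode of the compensator. Assumption 2 says that their data really differ. Conditions of these two kinds are needed, since decoupled loops require no agreement and stations with identical data never disagree.

Assumption 2 holds for independent isotropic link noises of equal size. For CMDF, let $\mathcal L$ be symmetric. Suppose that the second largest eigenvalue modulus $\sigma\in(0,1)$ is attained only by a simple eigenvalue $\lambda_2$, with unit eigenvector $\phi$. Lemma 1 gives

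$$
D_{i,k}=N\lambda_2^L\phi_i\,O_k^T\mathrm{diag}_j(\phi_jI)O_k^\perp+o(\sigma^L).
$$

If $\phi_1\ne\phi_2$ and each $O_k^T\mathrm{diag}_j(\phi_jI)O_k^\perp$ has full row rank, then $\delta$ has order $\sigma^L$ and Assumption 2 holds for large $L$.

### B. Algorithm Convergence Analysis

The simplest strategy is the *replicated compensator*

$$
\chi_{i,k}=\Gamma_{k-1}\chi_{i,k-1}+K_kz_{i,k},\qquad u_{i,k}=F_{i,k}\chi_{i,k},\qquad \chi_{i,-1}=0. \tag{8}
$$

**Theorem 1.** *If $\rho(\Phi)<1$, then (8) gives $J-J^*\le M\delta^2$. If $\rho(\Phi)\ge1$ and Assumptions 1 and 2 hold, then (8) gives $J=\infty$.*

*Proof:* Let $\chi$ solve the recursion in (8) with $z$ in place of $z_i$. If $\Gamma_.$ is stable, then $\mathbb E|\chi_{i,k}-\chi_k|^2\le M\delta^2$. Lemmas 2 and 3, with $\mu_i=F_i(\chi_i-\chi)$ and $r=0$, give the first claim.

Otherwise, there are nonzero periodic complex row vectors $\psi_k$ with $\psi_{k+1}\Gamma_k=\zeta\psi_k$ and $|\zeta|\ge1$. Some $\psi_kK_k$ is nonzero, because otherwise $\psi_{k+1}\bar A_k=\zeta\psi_k$, contradicting the stability of $\bar A_.$. By Assumption 2, the variance of $\psi_k(\chi_{1,k}-\chi_{2,k})$ tends to infinity.

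If $J$ were finite, $u_i$ and $z_i$ would have finite average power. By Assumption 1 so would $\chi_1$ and $\chi_2$, a contradiction. ∎

Divergence can be prevented by restarting the compensator, in the spirit of [8], [9].

**Lemma 5.** *Modify (8) by setting $\chi_{i,k}=K_kz_{i,k}$ whenever $\mathcal R$ divides $k$. There is a multiple $\mathcal R_0$ of $\mathcal T$ such that, for every multiple $\mathcal R\ge\mathcal R_0$ of $\mathcal T$,*

$$
J-J^*\le M/\mathcal R+M^{\mathcal R}\delta^2 .
$$

*For $\mathcal R=\mathcal R_0$, the signals $\hat x_k,e_k$ are centered Gaussian with bounded covariances. Adding a sequence $\mu'$ to the input changes them by at most $M\sum_{l\le k}\lambda^{k-l}|\mu'_l|$.*

The proof is in Appendix C. The rule with $\mathcal R=\mathcal R_0$ is called the *fallback rule*.

Now let $\rho(\Phi)>1$. The next strategy rounds the data so that the copies usually agree exactly. When agreement is in doubt, one station orders a restart by sending a pulse through the plant. Quantization and signaling are familiar from Witsenhausen-type problems [10]–[12]. Here they serve to keep the copies identical.

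Some input must affect $z$. Otherwise the noiseless centralized loop, started from $x_0=0$ and an arbitrary compensator state, would have $z\equiv0$ and $\chi_{k+1}=\Gamma_k\chi_k$. This would contradict the stability of that loop.

Choose a station with such an input, called the *leader*, and an input $u^\circ$ at a phase $k_1$ that affects $z$. Let $k_2>k_1$ be the first time at which it does so, and scale $u^\circ$ so that this effect has norm one.

A *frame* consists of $n_f$ steps, where $n_f>k_2$ is a fixed multiple of $\mathcal R_0$. An *epoch* consists of $\lceil\delta^{-3}\rceil$ frames. Let $\ell$ be a large constant times $\sqrt\Lambda$, and let $\delta\ell\le\Delta\le1$. Write $[\cdot]$ for coordinatewise rounding to multiples of $\Delta$. The leader is *in doubt* if a coordinate of its datum is within $2\delta\ell$ of a rounding threshold. The constants $M_0,M_1,n_r$ are fixed in the proof, in that order.

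**Algorithm 1** (station $i$)

- **Rest.** Apply the fallback input for $n_r$ frames, and then start a run. Every epoch begins with a rest.
- **Run.** Starting from a zero state, update $\chi_{i,k}=\Gamma_{k-1}\chi_{i,k-1}+K_k[z_{i,k}]$. The intended input is $F_{i,k}\chi_{i,k}$.
- **Pulse.** If the leader was in doubt during the previous frame of the run, it adds $3M_0\ell u^\circ$ to its intended input at offset $k_1$ of the current frame.
- **Stop.** If $|z_{i,k}|>M_0\ell$ at offset $k_2$ of a frame of the run, begin a rest when that frame ends.
- **Clip.** During a run, apply the projection of the intended input onto the ball of radius $M_1\ell$ about the fallback input.

**Theorem 2.** *Let $\rho(\Phi)>1$. Then $\mathrm{gap}\le M\Lambda\delta^{2/3}$. Moreover, $\mathrm{gap}_f\le M\Lambda\delta^2/f^2$ for $\delta^{2/3}\le f\le1$.*

*Proof:* Consider the pure fallback loop driven by the same $(\nu,\eta)$. Call an epoch *typical* if $\nu$, $\eta$, and the signals $\hat x,e$ of that loop are bounded by $\ell$ throughout it. By Gaussian tail bounds, the constant in $\ell$ can be chosen so that an epoch is atypical with probability at most $\delta^6$.

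*A run in a typical epoch.* Suppose that all stations start a run at time $s$, and that $|\hat x_{s-1}|,|e_{s-1}|\le2\ell$. Ignore pulses, stops and clipping for the moment. Follow the run to the end of the frame after the first doubt, or to the end of the epoch if that comes first.

Let $\chi$ be the leader's state. The data of any two stations differ by at most $2\delta\ell$. Hence all copies coincide before the first doubt, and they differ by at most $M\Delta$ during the at most $2n_f$ steps that remain. Lemma 3 applies with $|\mu|,|r|\le M\Delta$ and gives

$$
|z_{i,k}|\le M_0\ell,\qquad |e_k|\le M(\lambda^{k-s}\ell+\Delta). \tag{9}
$$

This defines $M_0$.

Now include the pulse. It leaves all data unchanged before offset $k_2$, and at that offset it changes them by a vector of norm $3M_0\ell$. Thus every station stops at the end of this frame, and by (9) none stops earlier.

The data and the intended inputs remain $O(\ell)$ in this last frame. The fallback inputs depend only on the data of the current frame, so they are $O(\ell)$ throughout the run. Hence $M_1$ can be fixed so that clipping is inactive.

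The applied input always differs from the fallback input by $O(\ell)$, and the two are equal during a rest. By Lemma 5, a sufficiently large constant $n_r$ ensures $|\hat x|,|e|\le2\ell$ at the end of each common rest in a typical epoch. By induction, the description above applies to all runs of the epoch.

*Cost.* Given the past and $\eta_k$, the leader's datum is Gaussian with covariance at least $I$. The density $\varphi$ of each coordinate satisfies $\sum_{j\in\mathbb Z}\varphi(x+j\Delta)\le2/\Delta$. A doubt therefore has probability at most $M\delta\ell/\Delta$ at each step.

By (9), $\sum|e_k|^2$ over a typical epoch is at most $M\Delta^2$ per step, plus $M\ell^2$ for the start of the epoch and for each doubt. Clipping and Lemma 5 give $\mathbb E|e_k|^4\le M\ell^4$, so atypical epochs contribute at most $M\ell^2\delta^3$ per step. Lemma 2 yields

$$
J-J^*\le M\big(\Delta^2+\ell^3\delta/\Delta+\ell^2\delta^3\big).
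$$

The choice $\Delta=\ell\delta^{1/3}$ proves the first claim.

*Meetings.* Remove the pulse and stop rules. Instead, the leader calls a meeting whenever it is in doubt during a run, and all stations adopt its state. In a typical epoch the copies then differ by at most $M\Delta$ throughout the single run. Thus (9) holds and $J-J^*\le M(\Delta^2+\ell^2\delta^3)$. The meeting frequency is at most $M_2\delta\ell/\Delta$ for a constant $M_2\ge1$. Take $\Delta=M_2\delta\ell/f$. ∎

## IV. Performance Gap Analysis

The lower bounds compare the behavior of one strategy on translated data.

Fix a strategy and a finite horizon. A *record* $\pi$ consists of the seed and the sequence $(z_k,\eta_k)$. The inputs, the meetings and the signals $\hat x,e,\nu$ are causal functions of the record. By (4), the record up to time $t$ has density

$$
\varphi_t(\pi)\propto\exp\Big(-\frac12\sum_{k\le t}\big(\nu_k^TV_k^{-1}\nu_k+|\eta_k|^2\big)\Big) \tag{10}
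$$

with respect to the product of the law of the seed and Lebesgue measure.

A *shift* is a deterministic sequence $a=(a^z_k,a^\eta_k)$. For any signal $X$, write $X^a(\pi)=X(\pi+a)$, and call these signals *copy $a$*. Let $\mathbb P_a$ have density $\varphi_t(\pi+a)$. Under $\mathbb P_a$, copy $a$ has the law of the actual closed loop.

Two shifts are *adjacent* if they give the same data to station 1, or the same data to station 2. By Assumption 2, for every finite sequence $q$ there is $h$ with $(D_2-D_1)h=q$ and $\|h\|\le\|q\|/(c_0\delta)$. By (1),

$$
(-D_1h,\,h)\ \text{ is adjacent both to }\ (0,0)\ \text{ and to }\ (q,0). \tag{11}
$$

**Lemma 6.** *Let Assumption 1 hold, and let $a,b$ be adjacent shifts that vanish before time $s$. If neither copy meets during $[s,t-1]$, then for $s\le k\le t$,*

$$
|\hat x^a_k-\hat x^b_k|+|\nu^a_k-\nu^b_k|\le M\sum_{l=s}^k\lambda^{k-l}\big(|a^z_l-b^z_l|+|e^a_{l-1}-e^b_{l-1}|\big).
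$$

*Proof:* Put $d=\hat x^a-\hat x^b$ and $\varepsilon=e^a-e^b$. Some station $i\in\{1,2\}$ has the same information in both copies, so $F_{i,k}d_k+\varepsilon_{i,k}=0$. Choose a periodic $\Xi_.$ for which $\Gamma_.+\Xi_.F_{i,.}$ is stable. Then (3) gives

$$
d_{k+1}=(\Gamma_k+\Xi_kF_{i,k})d_k+\Xi_k\varepsilon_{i,k}+E_k\varepsilon_k+K_{k+1}(a^z_{k+1}-b^z_{k+1}).
$$

Solve this recursion and use (4). ∎

The main result can now be stated.

**Theorem 3.** *Let $\rho(\Phi)>1$, let Assumptions 1 and 2 hold, and put $\kappa=2n+13$. For $0\le f\le\Lambda^{-\kappa-1}$,*

$$
\mathrm{gap}_f\ge\Lambda^{-3\kappa-1}\min\{\delta^{2/3},\ \delta^2/f^2\}.
$$

*In particular, $\mathrm{gap}\ge\Lambda^{-3\kappa-1}\delta^{2/3}$.*

*Proof:* Fix a strategy with meeting frequency at most $f$, and put $g=\max\{J-J^*,\delta^3\}$. One may assume $g\le1$. Let $T=\lceil c_1\Lambda\rceil$, with $c_1$ fixed in Step 3, and let $\theta=T^{-n-5}$. Use Lemma 2 to choose a window $[s,s+T]$ with $s\equiv k_0$.

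All shifts in this proof are supported at time $s$. Let $\Delta=2^j\delta/T\le\delta^{1/3}$ for an integer $j\ge0$. Then $j\le2\Lambda$. Set

$$
a_{2i}=(i\delta p/T,\ 0),\qquad 0\le i\le2^j .
$$

By (11), insert shifts $a_{2i+1}$ so that consecutive shifts are adjacent and $|a^\eta_{2i+1}|\le M/T$. The $z$-components of all these shifts are at most $\theta$ in norm.

Call a copy *regular up to $t$* if, throughout $[s,t]$, it has no meeting and satisfies $|e_k|\le\theta$ and $|\nu_k|,|\eta_k|\le T$. Under $\mathbb P_a$, copy $a$ fails to be regular up to $s+T$ with a probability $\epsilon_*$ that does not depend on $a$. Lemma 2 gives

$$
\epsilon_*\le MTg/\theta^2+MT(f+g)+MTe^{-cT^2}\le MT^{2n+11}(f+g). \tag{12}
$$

Call two copies *linked up to $t$* if both are regular up to $t$ and their estimates $\hat x$ differ by at most $T^{-3}$ on $[s,t]$. By (4), their innovations then differ by at most $MT^{-3}$. By (10), on that event,

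$$
\frac{\varphi_t(\pi+a)}{\varphi_t(\pi+b)}\le
\begin{cases}e^{M/T}&\text{if }a^\eta=b^\eta,\\ M&\text{in general.}\end{cases} \tag{13}
$$

*Step 1: Consecutive copies are usually linked.* Let $a,b$ be consecutive shifts. If both copies are regular up to $t-1$, Lemma 6 bounds the differences of their estimates and innovations by $M\theta$ up to time $t$. In particular, they are linked up to $s+T$ whenever both are regular up to $s+T$.

Suppose instead that copy $a$ is regular up to $t$ and copy $b$ first becomes irregular at $t$. The same bound and (10) give $\varphi_t(\pi+a)\le M\varphi_t(\pi+b)$. This event depends only on the record up to $t$. Summing over $t$ yields

$$
\mathbb P_a(a,b\text{ are not linked up to }s+T)\le(1+M)\epsilon_* .
$$

*Step 2: Links compose without becoming looser.* Suppose that $(a,b)$ and $(b,a')$ are both linked up to $t$. For $k\ge s$, the difference $d=\hat x^a-\hat x^{a'}$ satisfies

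$$
d_{k+1}=\Gamma_kd_k+E_k(e^a_k-e^{a'}_k),\qquad |d_s|\le M\theta,\qquad |d_t|\le2T^{-3}.
$$

By (6), $|d_k|\le MT^{n+1}\theta+M\beta^{k-t}T^{-3}$. The first term is $MT^{-4}$. Hence there is an integer $t_*\ge1$, independent of $c_1$ and $\delta$, such that $(a,a')$ is linked up to $t-t_*$.

*Step 3: Doubling.* Put $c_1=3t_*+2/\log\beta$ and $t_l=s+T-lt_*$. For $0\le l\le j+1$, define

$$
\epsilon_l=\max_i\ \mathbb P_{a_{i2^l}}\big(a_{i2^l},\,a_{(i+1)2^l}\text{ are not linked up to }t_l\big).
$$

By Step 2, a pair at level $l+1$ can fail only if its first half fails at level $l$, or if its first half is linked and its second half fails. In the latter case, (13) transfers the probability to the measure of the middle shift. Thus

$$
\epsilon_0\le M\epsilon_*,\qquad \epsilon_1\le M\epsilon_0,\qquad \epsilon_{l+1}\le(1+e^{M/T})\epsilon_l\quad(l\ge1).
$$

The last inequality uses the fact that shifts of even index have zero $\eta$-component. Since $j\le T$,

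$$
\epsilon_{j+1}\le M2^j\epsilon_*=MT\Delta\,\epsilon_*/\delta. \tag{14}
$$

Moreover, $t=t_{j+1}$ satisfies $\beta^{s-t}\le\delta^2$.

*Step 4: A long link is costly.* The last shift is $b=(\Delta p,0)$, and $\hat x^b_s-\hat x^0_s=\Delta K_sp$. If copies $0$ and $b$ are linked up to $t$, then (7) gives

$$
\Delta\le M\max_{s\le k\le t}\big(|e^0_k|+|e^b_k|\big)+M\delta^2 .
$$

Since $\Delta\ge\delta/T$, one of the two copies has $|e_k|\ge c\Delta$ somewhere in $[s,t]$. Apply Chebyshev's inequality under $\mathbb P_0$ to copy $0$. Apply it under $\mathbb P_b$ to copy $b$, and transfer the bound by (13). This gives $1-\epsilon_{j+1}\le MTg/\Delta^2$.

Together with (12) and (14), it follows that

$$
1\le\Lambda^\kappa\Big(\frac{\Delta(f+g)}{\delta}+\frac g{\Delta^2}\Big)\qquad\text{for all }\Delta\in[\delta,\delta^{1/3}]. \tag{15}
$$

Here $\Delta$ has been rounded down to the form $2^j\delta/T$, and one factor $\Lambda$ absorbs the constants.

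Take $\Delta=\min\{\delta^{1/3},\delta/(2\Lambda^\kappa f)\}$, which lies in the required range. The term containing $f$ contributes at most $1/2$, and $\Delta/\delta\le\Delta^{-2}$. Therefore $g\ge\Delta^2/(4\Lambda^\kappa)$. This exceeds $\delta^3$, so $g=J-J^*$, and the theorem follows. ∎

*Remark 2.* Inequality (15) shows that the compromise in Algorithm 1 is unavoidable. Treating data at distance $\Delta$ alike costs about $\Delta^2$. Treating them differently causes a failure or a meeting with probability about $\delta/\Delta$.

Chains of situations that alternate agents cannot distinguish are familiar from Rubinstein's electronic mail game [14]. Summing failure probabilities along small Gaussian moves appears in [15], and Step 2 adapts the expansivity arguments of hyperbolic dynamics [16]. The additional difficulty here is that each copy changes the law of its own future data. Step 2 keeps the likelihood ratios near one at every scale, which rules out a polynomial gain from signaling.

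The boundary case $\rho(\Phi)=1$ is considered next. Let $m$ be the largest size of a Jordan block of $\Phi$ on the unit circle, and put $\tau=\lceil\delta^{-1/(2m)}\rceil$.

For a causal linear map $\mathsf G$, let $\|\mathsf G\|_{\rm av}^2$ be the upper time average of its output variance under standard white noise. This is an averaged squared Frobenius norm, so $\|\mathsf G_1\mathsf G\mathsf G_2\|_{\rm av}\le\|\mathsf G_1\|\,\|\mathsf G\|_{\rm av}\|\mathsf G_2\|$ for causal maps.

**Lemma 7.** *Let $\rho(\Phi)=1$.*

*(i) For every $s$ there is a real sequence $w$, supported in $(s,s+\tau]$, with $\|w\|=1$, $\|(w_k-\Gamma_k^Tw_{k+1})_k\|\le M\sqrt\delta$ and $\|K^Tw\|\ge c$.*

*(ii) There is a strictly causal linear map $\mathsf R$ such that the compensator $\chi=\mathsf Cz$, defined by*

$$
\chi_{k+1}=\Gamma_k\chi_k+K_{k+1}z_{k+1}+(\mathsf R\chi)_{k+1},
$$

*satisfies $\|\mathsf R\|\le M\sqrt\delta$ and $\|\mathsf R\|_{\rm av}^2+\delta^2\|\mathsf C\|_{\rm av}^2\le M\delta^{1+1/(2m)}$.*

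The proof is in Appendix D.

**Theorem 4.** *Let $\rho(\Phi)=1$. Then $\mathrm{gap}_{\rm lin}\le M\delta^{1+1/(2m)}$. Under Assumptions 1 and 2,*

$$
\mathrm{gap}\asymp\mathrm{gap}_{\rm lin}\asymp\delta^{1+1/(2m)} .
$$

*Proof:* *Upper bound.* Let $u_i=F_i\mathsf Cz_i$. Lemma 3 applies with $\chi=\mathsf Cz$, $r=\mathsf R\chi$ and $\mu_i=F_i\mathsf CD_i\eta$. It gives $\chi=\mathsf G_1\nu+\mathsf G_2\mu+\mathsf G_3r$ with $\|\mathsf G_l\|\le M$. Since $\|\mathsf R\|$ is small,

$$
r=(I-\mathsf R\mathsf G_3)^{-1}\mathsf R(\mathsf G_1\nu+\mathsf G_2\mu).
$$

By Lemma 7(ii), $\mu$ and $r$ have average power at most $M\delta^{1+1/(2m)}$. By (5) the same is true of $e$, and Lemma 2 applies.

*Lower bound.* Fix a strategy that never meets, put $g=\max\{J-J^*,\delta^3\}$, and assume $g\le1$. Choose $[s,t]$ with $t=s+\tau$ by Lemma 2, and put $\gamma^2=\tau g+\delta^2$. Take $w$ from Lemma 7(i). Set $q=\delta K^Tw/\|K^Tw\|$ and $a=(q,0)$.

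The first claim is that the total variation distance between the laws of the records up to $t$ satisfies

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le M\gamma. \tag{16}
$$

Let $b$ be the intermediate shift in (11), so that $\|b^\eta\|\le M$ and $\|b^z\|\le M\delta$. Define

$$
X_k=\delta+\sum_{a'\in\{0,b,a\}}\Big(\sum_{l=s}^k|e^{a'}_l|^2\Big)^{1/2}.
$$

Let $\vartheta$ be the first $k\in[s,t]$ with $X_k>1$, or $t$ if there is none. For $a'\in\{b,a\}$, the differences $\nu_l^{a'}-\nu_l^0$ are predictable by (4). By Lemma 6, their $\ell^2$ norm up to $\vartheta$ is at most $MX_{\vartheta-1}\le M$.

By (10), the density of $\mathbb P_{a'}$ with respect to $\mathbb P_0$, for the record stopped at $\vartheta$, is $\exp(-Y-\langle Y\rangle/2)$. Here

$$
Y=\sum_{l=s}^{\vartheta}\Big[(\nu_l^{a'}-\nu_l^0)^TV_l^{-1}\nu_l^0+(a_l'^{\,\eta})^T\eta_l\Big]
$$

is a stopped $\mathbb P_0$-martingale with conditionally Gaussian increments, and its predictable quadratic variation satisfies $\langle Y\rangle\le M$. Hence the inverse density has second moment $\mathbb E_0e^{Y+\langle Y\rangle/2}\le M$ under $\mathbb P_{a'}$. The Cauchy–Schwarz inequality and Lemma 2 now give $\mathbb E_0X_\vartheta\le M\gamma$.

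For $a'=a$ the $\eta$-term is absent, so $\langle Y\rangle^{1/2}\le M\min\{1,X_\vartheta\}$. Every square-integrable martingale starting at zero satisfies $\mathbb E|Y|\le M\,\mathbb E\langle Y\rangle^{1/2}$ with a universal constant [17]. The stopped laws are therefore within total variation distance $\mathbb E_0|Y|+\mathbb E_0\langle Y\rangle\le M\gamma$. Removing the stopping adds at most $\mathbb P_0(\vartheta<t)\le\mathbb E_0X_\vartheta$. This proves (16).

On the other hand, one linear statistic of the record is concentrated. By (3),

$$
Z:=\sum_kw_k^TK_kz_k=\sum_k(w_k-\Gamma_k^Tw_{k+1})^T\hat x_k-\sum_kw_{k+1}^TE_ke_k .
$$

Expand $\hat x$ from time $s$ by the stable recursion (2). Whiteness of $\nu$, Lemma 2 and Lemma 7(i) give $(\mathbb EZ^2)^{1/2}\le\varsigma:=M(\sqrt\delta+\gamma)$.

The shift $a$ translates $Z$ by $\delta\|K^Tw\|\ge c\delta$. By Chebyshev's inequality, a translation by more than $4\varsigma$ moves the law of $Z$ by at least $1/2$ in total variation. At most $M\varsigma/\delta$ repetitions of the small translation achieve this. The triangle inequality and (16) give

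$$
\delta\le M\gamma(\sqrt\delta+\gamma).
$$

Thus $\gamma^2\ge c\delta$, and $g\ge c\delta/\tau\ge c\delta^{1+1/(2m)}$. This exceeds $\delta^3$, so $g=J-J^*$. ∎

Outside the unit circle, nonlinearity is indispensable.

**Theorem 5.** *Let $\rho(\Phi)>1$ and let Assumptions 1 and 2 hold. Then $\mathrm{gap}_{\rm lin}\asymp1/\Lambda$. For $\mathcal R\ge\mathcal R_0$, the infimum of $J-J^*$ over linear strategies of period at most $\mathcal R$ has order $1/\mathcal R+1/\Lambda$.*

*Proof:* For the upper bounds, apply Lemma 5 with the largest multiple of $\mathcal T$ not exceeding $\min\{\mathcal R,c\Lambda\}$.

For the lower bounds, fix a linear strategy and put $\epsilon_k^2=\mathbb E|e_k|^2$. The signal $e_k$ is linear in $(\nu,\eta)$, whose covariance is at least $I$. Hence every record satisfies

$$
|e_k|\le\epsilon_k\Big(\sum_{l\le k}\big(|\nu_l|^2+|\eta_l|^2\big)\Big)^{1/2}. \tag{17}
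$$

Suppose that $\epsilon_k\le\epsilon$ on $[s,s+T]$, where $s\equiv k_0$ and $\epsilon$ is a small constant. Fix $1<\alpha_1<\alpha_2<\beta$, and write $\|X\|_\alpha=\max_{s\le k\le s+T}\alpha^{s-k}|X_k|$. For a record $\pi$ supported at time $s$, (4) and (17) give $\|e\|_\alpha\le M\epsilon(|\pi|+\|\hat x\|_\alpha+\|e\|_\alpha)$. Therefore

$$
\|e\|_\alpha\le M\epsilon(|\pi|+\|\hat x\|_\alpha),\qquad \alpha\in\{\alpha_1,\alpha_2\}. \tag{18}
$$

By (11), the record $(\delta p,0)$ at time $s$ is the sum of two bounded records, each adjacent to zero. For each of them, Lemma 6 gives $\|\hat x\|_{\alpha_1}\le M(1+\|e\|_{\alpha_1})$, and (18) then gives $\|\hat x\|_{\alpha_1}\le M$. By linearity, their sum has $|\hat x_{s+T}|\le M\alpha_1^T$.

For this sum, (6) yields

$$
\|\hat x\|_{\alpha_2}\le M\big(\delta+\|e\|_{\alpha_2}+(\alpha_1/\alpha_2)^T\big).
$$

Combining this with (18) and then with (7) gives $\delta\le M\epsilon\delta+M(\alpha_1/\alpha_2)^T$. This is false when $\epsilon$ is a sufficiently small constant and $T$ is a sufficiently large constant times $\Lambda$.

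Every such window therefore contains a time with $\epsilon_k>\epsilon$, and Lemma 2 gives $J-J^*\ge c/\Lambda$.

If the strategy has period $\mathcal R'$, then $e_{k+\mathcal R'}$ contains the shifted noise terms of $e_k$ together with further independent terms. Thus $\epsilon_{k+\mathcal R'}\ge\epsilon_k$, and $J-J^*\ge c/\mathcal R'$ as well. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold for all large $L$, and let $\delta$ have order $\sigma^L$ with $0<\sigma<1$, as in Remark 1. Without meetings, the gaps behave as follows as $L\to\infty$.*

| Compensator | All strategies | Linear strategies |
|---|---|---|
| $\rho(\Phi)<1$ | $O(\sigma^{2L})$ | $O(\sigma^{2L})$ |
| $\rho(\Phi)=1$ | order $\sigma^{(1+1/(2m))L}$ | order $\sigma^{(1+1/(2m))L}$ |
| $\rho(\Phi)>1$ | $\sigma^{2L/3}$, up to powers of $L$ | order $1/L$ |

*In the last case, the gap of linear $\mathcal T$-periodic strategies stays bounded away from zero.*

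*Proof:* Substitute the order of $\delta$ in Theorems 1–5. The final statement is the bound $J-J^*\ge c/\mathcal R'$ just proved, with $\mathcal R'=\mathcal T$. ∎

*Remark 3.* The final statement covers steady-state CMDF followed by any $\mathcal T$-periodic linear feedback, however its gains are tuned. In that regime, the exponentially small filtering gap of [4] coexists with a control gap that does not vanish.

## V. Example

The hypotheses can be verified by hand on a small network. Take $\mathcal T=1$, $Q=W=U=I$, and

$$
A=\begin{bmatrix}0&1\\0&3\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_3=C_4=\begin{bmatrix}-2&1\end{bmatrix}.
$$

Stations 1 and 2 have $C_1=C_2=0$, and all measurement noises have variance one. The graph is the path $1-3-4-2$. Each edge has weight $1/3$, and the remaining weight is on the diagonal. The plant is controllable and observable.

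The transfer function from $u_1+u_2$ to $z$ is $\sqrt2(\zeta-2)/(\zeta(\zeta-3))$. The characteristic polynomial of the centralized loop therefore has the form

$$
\zeta(\zeta-3)\det(\zeta I-\Gamma)-(\zeta-2)P(\zeta)
$$

for a polynomial $P$. It is monic and Schur stable, so it is positive at $\zeta=2$. Hence $\det(2I-\Gamma)<0$, and $\Gamma$ has a real eigenvalue larger than 2. This is the parity argument of [7].

By symmetry $F_1=F_2$. Since $\Gamma-EF=\tilde A$ is stable, Assumption 1 holds.

Put $\sigma=(1+\sqrt2)/3$ and $\sigma_-=(1-\sqrt2)/3$. Split $\mathcal L$ according to the reflection of the path. For $L\ge3$, Lemma 1 gives $D_2=-D_1$ and

$$
\delta=\frac{l_{13}^{(L)}-l_{14}^{(L)}}{l_{13}^{(L)}+l_{14}^{(L)}}=\frac{\sigma^L-\sigma_-^L}{\sqrt2\,(1-3^{-L})}.
$$

Thus Assumption 2 holds with $c_0=2$.

For this network and large $L$, the replicated compensator has infinite cost, and time-invariant linear controllers retain a positive gap. The best linear controllers have a gap of order $1/L$. Algorithm 1 achieves $O(L\sigma^{2L/3})$, and no strategy without meetings improves its exponential rate.

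## VI. Conclusion

The cost of inexact fusion in periodic LQG control has been related to the Floquet multipliers of the centralized compensator. A stable compensator loses at most order $\delta^2$. Under Assumptions 1 and 2, the optimal exponent over all causal strategies is $1+1/(2m)$ on the stability boundary and $2/3$ beyond it. In the latter case, the trade-off with infrequent synchronization has also been determined up to logarithms. The exact logarithmic factors remain open, as does the optimal exponent when Assumption 1 fails, for instance when some unstable modes act through a single station.

## Appendix A: Proof of Lemma 2

Let $X_k$ solve the control Riccati equation, and put $\Omega_k=U_k+B_k^TX_{k+1}B_k$. Complete squares and use the independence of $x_k-\hat x_k$ from the record up to time $k$. When the second moments are finite, this gives

$$
\sum_{k<T}\mathbb E[x_k^TW_kx_k+u_k^TU_ku_k]+\mathbb E[x_T^TX_Tx_T]=TJ^*+O(1)+\sum_{k<T}\mathbb E[e_k^T\Omega_ke_k].
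$$

Dropping the terminal term gives the upper bound. If $J<\infty$, then $\mathbb E|x_T|^2$ is bounded along a subsequence, which gives the lower bound. In the remaining cases the relevant inequality is trivial.

For the second statement, consider the nonnegative sequence

$$
\frac1{\tau g}\sum_{k=s}^{s+\tau}\mathbb E|e_k|^2+\frac1{\tau(f+g)}\sum_{k=s}^{s+\tau}\mathbb P(\text{meeting at }k)+\mathbb E|\hat x_s|^2 ,\qquad s\ge0 .
$$

The first term has lower Cesàro mean at most $M$. The other two have upper Cesàro means at most $M$, by the frequency constraint and because $\mathbb E|\hat x_s|^2\le\mathbb E|x_s|^2$ and $J\le J^*+1$. The sum thus has lower Cesàro mean at most $M$. Every residue class therefore contains an $s$ at which it is at most $2\mathcal TM$. ∎

## Appendix B: Proof of Lemma 4

Let $\Phi_k$ be the monodromy matrix starting at time $k$. Let $\Pi_k$ be its spectral projection for the multipliers outside the closed unit disc. Since $\Phi_{k+1}\Gamma_k=\Gamma_k\Phi_k$, one has $\Pi_{k+1}\Gamma_k=\Gamma_k\Pi_k$.

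The dynamics is invertible between the ranges of the $\Pi_k$, and its inverse over $l$ steps has norm at most $M\beta^{-l}$ for some $\beta>1$. On the kernels, the forward dynamics over $l$ steps has norm at most $M(1+l)^n$. Solving for $\Pi_kd_k$ backward from $t$, and for $(I-\Pi_k)d_k$ forward from $s$, gives (6).

If $\Pi_kK_k=0$ for all $k$, then $\Pi_{k+1}\bar A_k=\Gamma_k\Pi_k$, contradicting the stability of $\bar A_.$. Choose $k_0$ and $p$ with $\Pi_{k_0}K_{k_0}p\ne0$. The backward estimate for $\Pi_sd_s$ gives (7). ∎

## Appendix C: Proof of Lemma 5

Let $\chi$ be the restarted compensator driven by $z$. Lemma 3 applies with $\mu_i=F_i(\chi_i-\chi)$. The term $r_k$ equals $-\Gamma_{k-1}\chi_{k-1}$ at restarts and is zero otherwise. The sequence $\mu$ depends only on $\eta$, and $(\mathbb E|\mu_k|^2)^{1/2}\le\alpha:=M^{\mathcal R}\delta$.

Over one cycle, the homogeneous dynamics of $(\hat x,d)$ has norm at most $M\lambda^{\mathcal R}$, because a restart contributes only a bounded factor. This is at most $\lambda^{\mathcal R/2}$ for large $\mathcal R$. The loop is therefore exponentially stable, uniformly in $\mathcal R\ge\mathcal R_0$. Together with linearity, this proves the statements about Gaussian signals and added inputs.

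It also bounds the root mean square of $r_k$ at restarts by $M(1+\alpha)$. By (5),

$$
(\mathbb E|e_k|^2)^{1/2}\le M\big(\lambda^{k\bmod\mathcal R}+\alpha\big).
$$

Average the square and apply Lemma 2. ∎

## Appendix D: Proof of Lemma 7

Consider a Jordan block of $\Phi$ of size $j$ whose multiplier $\zeta$ has modulus one. It is similar to $\zeta\mathsf J^{\mathcal T}$, where $\mathsf J=I+\mathsf N$ and $\mathsf N$ is the $j\times j$ upper shift. Transport the corresponding basis to time $k$ by the dynamics, and multiply it on the right by $\mathsf J^{-k}$. The new basis is periodic up to the factor $\zeta$.

This gives a coordinate change, bounded together with its inverse, in which $\Gamma_.$ is the direct sum of a stable part and blocks $\xi_{k+1}=\mathsf J\xi_k$. Choose real bases for real multipliers and conjugate bases for conjugate multipliers.

*(i)* Use a block of size $m$, with coordinates $\xi_k=\Psi_k\chi_k$, so that $\Psi_{k+1}\Gamma_k=\mathsf J\Psi_k$. Let $\psi$ be a nonzero smooth function supported in $[1/4,1/2]$. Define $v_k\in\mathbb R^m$ by

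$$
v_{m,k}=\tau^{-1/2}\psi\big((k-s)/\tau\big),\qquad v_{l-1,k+1}=v_{l,k}-v_{l,k+1}\quad(2\le l\le m).
$$

Then $\|v\|\asymp1$. Only the first coordinate of $v_k-\mathsf J^Tv_{k+1}$ can be nonzero. It is an $m$-th difference of $v_{m,\cdot}$, so its norm is at most $M\tau^{-m}\le M\sqrt\delta$.

Let $w$ be the normalized real or imaginary part of $(\Psi_k^Tv_k)_k$, whichever is larger. It has the required support and residual. Finally,

$$
w_k-\bar A_k^Tw_{k+1}=(w_k-\Gamma_k^Tw_{k+1})-\bar A_k^TH_{k+1}^TK_{k+1}^Tw_{k+1}.
$$

Stability of $\bar A_.$ gives $1\le M(\sqrt\delta+\|K^Tw\|)$, so $\|K^Tw\|\ge c$.

*(ii)* Treat each block separately. For a block of size $j$, put $\tau_j=\lceil\delta^{-1/(2j)}\rceil$ and use cycles of $2\tau_j$ steps.

- In the first half of a cycle, fit a free solution $\mathsf J^l\theta$ to the first coordinate of $\xi$ by least squares.
- In the second half, inject into the last coordinate the minimum-energy sequence that adds $-\mathsf J^{2\tau_j}\theta$ to the state at the end of the cycle.

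These injections define $\mathsf R$, which is real by the choice of bases.

Multiply coordinate $l$ by $\tau_j^{l-1}$. The block becomes $I+\mathsf N/\tau_j$, the Euler discretization of a chain of $j$ integrators. Its observability and controllability Gramians over $\tau_j$ steps, divided by $\tau_j$, converge to positive definite matrices.

Thus the fit and the injection each have norm at most $M\tau_j^{-1/2}$ in scaled coordinates. Undoing the scaling of the last coordinate shows that this block of $\mathsf R$ has norm at most $M\tau_j^{-j}\le M\sqrt\delta$. It has rank at most $j$ per cycle, so it contributes at most $M\tau_j^{-2j-1}$ to $\|\mathsf R\|_{\rm av}^2$.

A unit impulse has size at most $M\tau_j^{j-1}$ in scaled coordinates, and its response stays within a constant multiple of this bound for two cycles. The fit is exact in the cycle following the impulse, so the response vanishes at the end of that cycle. The block therefore contributes at most $M\tau_j^{2j-1}$ to $\|\mathsf C\|_{\rm av}^2$. The stable part contributes at most $M$.

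Since $\tau_j^{-2j-1}+\delta^2\tau_j^{2j-1}\le M\delta^{1+1/(2j)}$ and $j\le m$, summing over the blocks proves (ii). ∎
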